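# The complexity of learning sequences generated by switching distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *switching distributions* problem of Freund and Ron, a sequence over $D$ letters consists of runs, each sampled from one of $N$ unknown distributions. The learner must estimate the distribution in force at each position. We determine the cost of doing so at a fixed switching rate, with no assumption on the distributions.

Let $R$ be the average run length and $\kappa=\ln N/\ln(R/\ln N)$. For any constant accuracy and any $R\le N$ above a constant multiple of $\ln N$, we give an algorithm that succeeds on sequences of length $D^{O(\kappa)}\mathrm{poly}(N)$, in time polynomial in the length. For $N\ge 2D$ and $R\le D^{1/13}$ we show that an exponent of order $\kappa$ is necessary. This holds unconditionally for statistical query algorithms, and extends to all efficient algorithms under a planted constraint satisfaction hypothesis. With unlimited computation, length $\tilde O(ND)$ suffices.

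The gap is caused by a vanishing fraction of very short runs. If all runs are long, or the switching is a uniformly slow Markov chain, polynomial length and time suffice already at $R=O(\ln N)$.

## 1 Introduction

Hidden Markov Models (HMMs) are hard to learn in general [1, 19], but the models met in practice often change state slowly. Freund and Ron [10] asked whether slowness makes learning tractable. They discarded the transition probabilities and kept only a bound $K$ on the number of runs in a sequence of length $M$.

For two distributions they needed no condition on individual runs. For more than two they assumed that the distributions are separated and that *every* run is longer than $D+\log M$. They left open whether there are lower bounds, and what happens when $K/M$ is fixed and $M$ grows.

We answer both questions. At a fixed average run length $R=M/K$, efficient learning needs sequences of length

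$$D^{\Theta(\kappa)},\qquad \kappa=\frac{\ln N}{\ln (R/\ln N)},$$

in the range and the models specified in Section 4. Take for example $N=2D$. Runs of average length $O(\ln N)$ are statistically sufficient. Yet polynomial length and time suffice exactly when $R\ge N^{\Omega(1)}$.

We also show that $R=O(\ln N)$ is enough in polynomial time when the switching is Markov, or when $R$ bounds the shortest run. So the passage from slow HMMs to a bound on the number of runs makes the problem much harder.

Our algorithm never forms initial estimates of the distributions. It cuts the sequence into blocks and uses a semidefinite program to match each block fractionally to many others. A constraint on moments of order $O(\kappa)$ forces most matched blocks to have similar distributions.

The lower bound uses rare *bursts* of fast switching that cancel the low-order correlations of the long runs. Hiding one distribution this way takes much more data than the distribution itself produces. But the corrections needed for different random distributions nearly cancel one another, so one small supply of bursts can hide them all.

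**Earlier work.** Spectral algorithms learn HMMs under rank conditions [13]. Sharan, Kakade, Liang and Valiant [23] show that predicting a general HMM to Kullback–Leibler error $\epsilon$ costs $D^{\Theta(\log N/\epsilon)}$ samples, under a constraint satisfaction conjecture. Slowing down a hard HMM cannot give our lower bound, because of Theorem 4 below. Sharp results for slow switching are known for two Gaussian states [16]. Rabani, Schulman and Swamy [22] recover arbitrary mixtures from uncorrupted batches of size linear in $N$, at a cost exponential in $N$. Corrupted batches from a single distribution are treated in [21, 14].

Several of our ingredients have precedents.

- Trading moment order against separation is familiar for Gaussian mixtures [12, 8]. The lower bound of [8] hides one component behind a majority of outliers.
- Working with differences of pairs comes from [7], and our statistical query calculation follows [4].
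- Section 8 uses the recursive projections of Liu and Li [18] and Diakonikolas and Kane [6]; see also [25]. Its use of Richardson extrapolation resembles zero-noise extrapolation [24].

Section 2 defines the problem, Section 3 gives the algorithm, and Section 4 states the results. Section 5 collects tools. Sections 6 and 7 prove the upper and lower bounds, and Section 8 treats switching without bursts.

## 2 Description of the Problem

Let $\Sigma$ be an alphabet of size $D\ge2$. A *target* consists of distributions $p_1,\ldots,p_N$ on $\Sigma$, with $N\ge 2$, and labels $\eta(1),\ldots,\eta(M)\in[N]$ forming at most $K$ runs. Given the target, the symbols of $S=\sigma_1\ldots\sigma_M$ are independent, and $\sigma_i\sim p_{\eta(i)}$.

The learner receives $S$ and $N$. It outputs distributions $\tilde p_1,\ldots,\tilde p_N$ and labels $\tilde\eta$. Its error is

$$err=\frac1M\sum_{i=1}^M\|p_{\eta(i)}-\tilde p_{\tilde\eta(i)}\|_1 ,$$

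the strongest of the three measures in [10]. We count arithmetic operations, treating eigendecomposition and semidefinite programming as polynomial-time primitives. The letter $C$ denotes a sufficiently large absolute constant.

The lower bounds use two standard settings.

**Statistical queries** [17]. A *block source* forms $\eta$ by concatenating independent, identically distributed label strings of length $L$. A statistical query of tolerance $\tau$ names a function $f:\Sigma^L\to[-1,1]$ and receives its mean on a block, to within $\tau$. This models averaging over about $\tau^{-2}$ blocks. After its queries, the learner outputs an arbitrary map from blocks to $L$-tuples of distributions. Its error is measured on a fresh block.

**Planted constraints** [9]. Let $\nu$ be a distribution on $\{\pm1\}^L$. A constraint on $V$ variables is a pair $(a,y)\in[V]^L\times\{\pm1\}^L$, with $a$ uniform. In the *null* case $y$ is uniform too. In the *planted* case there is a hidden $v\in\{\pm1\}^V$, and $(y_iv(a_i))_{i\le L}$ has law $\nu$, independently of $a$. The task is to tell the cases apart with probability $2/3$, given independent constraints.

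## 3 The General Algorithm

The algorithm appears in Figure 1. Its parameter $k$ trades run length against sequence length.

> **Input:** $S$, $N$, an integer $k\ge1$, and $\epsilon\in(0,1/2]$.
>
> 1. Set $b=\lceil128\,\epsilon^{-2}(N/\epsilon)^{4/k}\rceil$ and $\ell=kb+1$. Cut $S$ into $n=\lfloor M/\ell\rfloor$ blocks of length $\ell$. Block $u$ consists of $k$ pieces of length $b$, with empirical distributions $f_{u,1},\ldots,f_{u,k}$, and a held-out symbol $x_u$.
> 2. For blocks $u,v$, form
> $$Z_{uv}=\bigotimes_{s=1}^k\big(f_{u,s}-f_{v,s},\ b^{-1/2}\big)\in\mathbb R^{(D+1)^k}.$$
> 3. Find symmetric weights $w_{uv}$ and a diagonal matrix $\Lambda$ with
> $$0\le w_{uv}\le \frac N{\epsilon n},\qquad\sum_vw_{uv}\le1,\qquad\sum_{u,v}w_{uv}\ge(1-2\epsilon)n,\tag{1}$$
> $$\frac1n\sum_{u,v}w_{uv}Z_{uv}Z_{uv}^{\top}\preceq\Lambda,\qquad \operatorname{tr}\Lambda\le2(3/b)^k.\tag{2}$$
> 4. Let $q_u$ put mass $w_{uv}$ on $x_v$ for each $v$, and spread the remaining mass uniformly. Use $q_u$ as the estimate throughout block $u$. Leftover positions get any estimate.
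> 5. Reduce the estimates to $N$ distributions by Lemma 7.

Figure 1: The algorithm for arbitrary switching.

Requiring $\Lambda$ to be diagonal adapts the program to the $L_1$ norm. The extra coordinate $b^{-1/2}$ keeps a few unlucky pieces from annihilating the tensor product.

## 4 Summary of Results

**Theorem 1 (Main Theorem for arbitrary switching)** *Suppose that*

$$\frac MK\ge \frac{Ck\,(N/\epsilon)^{4/k}}{\epsilon^{3}}\qquad\text{and}\qquad M\ge (D/\epsilon)^{Ck}N^C\ln\frac2\delta .$$

*Then the algorithm of Figure 1 runs in time polynomial in $M$ and, with probability at least $1-\delta$, has error $O(\epsilon)$.*

Fix $\epsilon$, let $M/K\ge R$, and take $k=\lceil8\kappa\rceil$. Then $N^{4/k}\le\sqrt{R/\ln N}$ and $k\le10\ln N$. Hence the first condition holds whenever $C_\epsilon\ln N\le R\le N$, and length $D^{O(\kappa)}\mathrm{poly}(N)$ suffices. No separation or minimum weight is needed, and $R$ need not grow with $M$ or $D$.

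The next two theorems concern large $N$, even $D$ and integer $R$ in the range

$$2D\le N,\qquad 3\ln N\le R\le D^{1/13}.\tag{3}$$

In this range $N\le D^{\kappa}$, so the length above is $D^{O(\kappa)}$.

**Theorem 2 (Main Theorem for statistical queries)** *Assume (3). There is a random block source with $N$ distributions, whose blocks have length $4R$ and fewer than two runs on average, with the following property. For any learner making at most $2^{D^{1/5}}$ queries of tolerance $D^{-\kappa/160}$, some valid answers force expected error at least $1-o(1)$.*

On this source, always guessing the uniform distribution has error $1+o(1)$. So the learner gains essentially nothing.

**Theorem 3 (Main Theorem for unrestricted algorithms)** *Assume (3). Put $L=4R$ and $k=\lfloor\kappa/20\rfloor$, and let $M\ge N$ be a multiple of $L-1$. There is a $k$-wise uniform distribution $\nu$ on $\{\pm1\}^L$, everywhere at least half the uniform distribution, with the following property.*

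*Suppose a learner has error at most $1/10$, with probability at least $9/10$, on every target of length $M$ with $M/K\ge R$. Then the planted problem for $\nu$ on $D/2$ variables can be solved with $O(N^2M)$ constraints, $O(N^2)$ calls to the learner, and $\mathrm{poly}(M)$ further time.*

Feldman, Perkins and Vempala [9, Conjecture 1.5] conjecture that polynomial-time algorithms need $\tilde\Omega(V^{(k+1)/2})$ constraints for such noisy $k$-wise uniform distributions. Their conjecture is usually read with fixed arity and distinct variables in each constraint. We need the weaker bound $V^{\Omega(k)}$, but with growing arity and independently drawn variables. Under that hypothesis, every learner running in time $\mathrm{poly}(M)$ needs $M\ge D^{\Omega(\kappa)}/N^2$. The reduction itself is unconditional.

The last theorem shows that the bursts are responsible for the hardness. Call the switching *$R$-regular* if either of the following holds:

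- **(a)** Every run has length at least $R$.
- **(b)** $\eta$ is a homogeneous Markov chain on $[N]$, with any initial law, and every state has self-transition probability at least $1-1/R$.

**Theorem 4 (Switching without bursts)** *There is a polynomial-time algorithm that, given $R\ge16$ and an $R$-regular sequence of length $M\ge(NDR)^C\ln(2/\delta)$, has error $O(\sqrt{\ln(NR)/R})$ with probability at least $1-\delta$.*

## 5 Useful Inequalities

We use the inequalities of Hoeffding, Azuma, McDiarmid, Efron–Stein and Khintchine in their standard forms [3]. We also need two quoted facts and two short lemmas.

**Lemma 5** ([20, Theorem 9.22]) *A polynomial $h$ of degree at most $k$ on $\{\pm1\}^L$ satisfies $\|h\|_2\le e^k\|h\|_1$ under the uniform distribution.*

**Lemma 6** ([2, Chapter 4]) *For $X,Y\succ0$, the geometric mean*
$$X\#Y=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/2}X^{1/2}$$
*is the largest symmetric $G$ with $\left(\begin{smallmatrix}X&G\\G&Y\end{smallmatrix}\right)\succeq0$.*

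Maximality gives (4) below, for $x,y\ge0$. Taking the inner product with $\left(\begin{smallmatrix}Z^{-1}&-I\\-I&Z\end{smallmatrix}\right)\succeq0$ gives (5), for $Z\succ0$.

$$X\succeq x\,mm^\top,\ \ Y\succeq y\,mm^\top\ \Longrightarrow\ X\#Y\succeq\sqrt{xy}\;mm^\top,\tag{4}$$

$$2\operatorname{tr}(X\#Y)\le\operatorname{tr}(Z^{-1}X)+\operatorname{tr}(ZY).\tag{5}$$

**Lemma 7 (From estimates to a hypothesis)** *Given distributions $q_1,\ldots,q_M$ with $\frac1M\sum_i\|q_i-p_{\eta(i)}\|_1\le e$, one can compute in polynomial time a hypothesis of error at most $13e$. If $K$ is given, one can compute a hypothesis with at most $K$ runs and error at most $15e$.*

**Proof:** For each label $j$, take as a center the $q_i$ with $\eta(i)=j$ that is nearest to $p_j$. The average distance from the $q_i$ to these centers is at most $2e$. The factor-6 algorithm for metric $N$-median [15] therefore finds centers at average distance at most $12e$. This gives error at most $13e$.

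Sending each label $j$ to the center nearest $p_j$ does not increase the error. It gives a $K$-run labelling at average distance at most $14e$ from the $q_i$. Dynamic programming finds the nearest $K$-run labelling, whose error is at most $15e$. ■

A *predictor* produces a distribution $q_i$ from $\sigma_1\ldots\sigma_{i-1}$. The next argument is standard; compare [5].

**Lemma 8 (From log-loss to error)** *Fix a target, a set $H$ of positions and a finite family $\mathcal F$ of predictors. With probability at least $1-\delta$, every member of $\mathcal F$ satisfies*

$$\sum_{i\in H}\|p_{\eta(i)}-q_i\|_1^2\le4\sum_{i\in H}\ln\frac{p_{\eta(i)}(\sigma_i)}{q_i(\sigma_i)}+8\ln\frac{|\mathcal F|}\delta .$$

**Proof:** Let $b_i=\sum_a\sqrt{p_{\eta(i)}(a)q_i(a)}$. The product over $i\in H$ of $b_i^{-1}\sqrt{q_i(\sigma_i)/p_{\eta(i)}(\sigma_i)}$ has mean at most one. Apply Markov's inequality, a union bound, and $\|p_{\eta(i)}-q_i\|_1^2\le4(1-b_i^2)\le8\ln(1/b_i)$. ■

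This gives the statistical benchmark. Rounding the target probabilities up to multiples of $1/M$ and normalizing increases the total log-loss by at most $D$. Exhaustive maximum likelihood over all such $K$-run hypotheses therefore has error

$$O\left(\sqrt{\frac{ND\ln M+K\ln(eNM/K)+\ln(1/\delta)}M}\right).$$

With unlimited time, $R=O(\ln N)$ and $M=\tilde O(ND)$ thus suffice for constant accuracy.

## 6 The Case of Arbitrary Switching

Call a block *pure* if it lies within one run. The hypotheses of Theorem 1 imply that at most $K\le\epsilon n$ blocks are impure, and that

$$n\ge C'\big((D+1)b\big)^{2k}\ln(2/\delta)\tag{6}$$

for as large a constant $C'$ as we wish. We first show that the program has a solution, and then that every solution is useful.

**Lemma 9 (Feasibility)** *With probability at least $1-\delta/3$, conditions (1) and (2) can be satisfied.*

**Proof:** Let $G_j$ be the set of pure blocks with label $j$. Set $w_{uv}=1/|G_j|$ when $u,v\in G_j$ and $|G_j|\ge\epsilon n/N$. Set all other weights to zero. At most $2\epsilon n$ blocks are left out, so (1) holds.

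Let $A=\frac1n\sum w_{uv}Z_{uv}Z_{uv}^\top$. For $u,v\in G_j$, the $k$ factors of $Z_{uv}$ are independent. Each difference $f_{u,s}-f_{v,s}$ has mean zero and covariance at most $\frac2b\operatorname{diag}(p_j)$. Hence

$$E[Z_{uv}Z_{uv}^\top]\preceq b^{-k}\big(2\operatorname{diag}(p_j)\oplus1\big)^{\otimes k}.$$

So $EA$ is dominated by a diagonal matrix of trace at most $(3/b)^k$.

We have $\|Z_{uv}\|^2\le3^k$, and the row and column sums of $w$ are at most one. Changing one block therefore changes $A$ by at most $4\cdot3^k/n$ in Frobenius norm. The Efron–Stein and McDiarmid inequalities give, with probability $1-\delta/3$,

$$\|A-EA\|_F=O\big(3^k\sqrt{\ln(2/\delta)/n}\big).$$

A symmetric matrix is dominated by the diagonal matrix of its absolute row sums. For $A-EA$, that matrix has trace at most $(D+1)^k\|A-EA\|_F$, which is at most $(3/b)^k$ by (6). The sum of the two diagonal matrices satisfies (2). ■

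For labels $j\ne j'$ choose $h_{jj'}=-h_{j'j}\in\{\pm1\}^D$ with
$$\langle h_{jj'},p_j-p_{j'}\rangle=\|p_j-p_{j'}\|_1.$$
A pure block $u$ with label $j$ is *typical* if, for every $j'$, at most $k/4$ of its pieces satisfy $|\langle h_{jj'},f_{u,s}-p_j\rangle|>\epsilon/4$.

**Lemma 10 (Most blocks are typical)** *With probability at least $1-\delta/3$, at most $\epsilon n$ pure blocks are not typical.*

**Proof:** For a given $j'$, a piece deviates with probability at most $2e^{-b\epsilon^2/32}$. So more than $k/4$ pieces deviate with probability at most

$$2^{5k/4}e^{-kb\epsilon^2/128}\le(\epsilon/N)^4,$$

because $kb\epsilon^2/128\ge k(N/\epsilon)^{4/k}\ge k+4\ln(N/\epsilon)$. Summing over $j'$, a pure block fails to be typical with probability at most $\epsilon/2$. Blocks are independent, so Hoeffding's inequality and (6) finish the proof. ■

**Lemma 11 (Matching error)** *For any solution of (1) and (2), the total weight of pairs of typical blocks whose distributions are more than $\epsilon$ apart is at most $\epsilon n$.*

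**Proof:** Fix $j,j'$ with $\|p_j-p_{j'}\|_1>\epsilon$, and put $h=h_{jj'}$. The matrix $H=(hh^\top\oplus1)^{\otimes k}$ is positive semidefinite and has unit diagonal. By (2),

$$\frac1n\sum_{u,v}w_{uv}\,Z_{uv}^\top HZ_{uv}\le\operatorname{tr}(H\Lambda)=\operatorname{tr}\Lambda\le2(3/b)^k.$$

Let $u,v$ be typical, with labels $j,j'$. At least $k/2$ indices $s$ satisfy $\langle h,f_{u,s}-f_{v,s}\rangle\ge\epsilon/2$. Therefore

$$Z_{uv}^\top HZ_{uv}=\prod_{s=1}^k\Big(\langle h,f_{u,s}-f_{v,s}\rangle^2+\frac1b\Big)\ge b^{-k}\Big(\frac{b\epsilon^2}4\Big)^{k/2}.$$

These pairs thus have total weight at most $2n(36/(b\epsilon^2))^{k/2}\le2n(\epsilon/N)^2$. Summing over $j,j'$ gives $2\epsilon^2n\le\epsilon n$. ■

**Proof of Theorem 1:** Let $p^{(u)}$ be the distribution of the held-out symbol $x_u$. Condition on all symbols that are not held out, and assume the conclusions of Lemmas 9 and 10. This fixes $w$. Let $\bar q_u$ be the conditional mean of $q_u$. Then

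$$\|\bar q_u-p^{(u)}\|_1\le\sum_vw_{uv}\|p^{(v)}-p^{(u)}\|_1+2\Big(1-\sum_vw_{uv}\Big).$$

At most $2\epsilon n$ blocks are impure or not typical, so pairs involving them have weight at most $4\epsilon n$. With Lemma 11 and (1), the average of the right side over $u$ is at most $\epsilon+2(4\epsilon+\epsilon)+4\epsilon=15\epsilon$.

By Cauchy–Schwarz, independence and (6),

$$E\|q_u-\bar q_u\|_1\le\Big(D\sum_vw_{uv}^2\Big)^{1/2}\le\sqrt{\frac{DN}{\epsilon n}}\le\epsilon .$$

Changing one held-out symbol changes $\frac1n\sum_u\|q_u-\bar q_u\|_1$ by at most $2/n$. By McDiarmid's inequality, this average is at most $2\epsilon$ with probability $1-\delta/3$.

In a pure block every position has distribution $p^{(u)}$. Impure blocks and leftover positions add at most $3\epsilon$ to the average error. The estimates thus have average error at most $20\epsilon$, and Lemma 7 applies. The semidefinite program has size polynomial in $M$, by (6). ■

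## 7 The Lower Bound

Assume (3), and set

$$L=4R,\quad\beta=1/L,\quad V=D/2,\quad J=\lfloor N/2\rfloor,\quad k=\lfloor\kappa/20\rfloor .$$

Note that $D\to\infty$ with $N$. Throughout this section, densities and inner products are relative to the uniform distribution.

### 7.1 The source

The function $r(z)=\prod_{i\le L}(1+z_i)$ is the density of the point mass at $(1,\ldots,1)$. All its Fourier coefficients equal one. We first imitate its low-degree part by a bounded function.

**Lemma 12 (A bounded imitation)** *Let $\Gamma=(e^3L/k)^{k/2}$, with $\Gamma=1$ if $k=0$. There is a symmetric $g:\{\pm1\}^L\to[-\Gamma,\Gamma]$ with $\hat g(I)=1$ for all $|I|\le k$. It is computable in time $\mathrm{poly}(L)$, and $\Gamma\le N^{1/4}$.*

**Proof:** For $k=0$ take $g=1$. Otherwise, Cauchy–Schwarz and Lemma 5 show that every $h$ of degree at most $k$ satisfies

$$|h(1,\ldots,1)|\le(eL/k)^{k/2}\|h\|_2\le\Gamma\|h\|_1 .$$

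By the Hahn–Banach theorem, evaluation at $(1,\ldots,1)$ is represented on these polynomials by some $g$ with $|g|\le\Gamma$. Average $g$ over permutations of the coordinates. A linear program finds suitable values for its $L+1$ levels.

Put $y=R/\ln N\ge3$. The function $t\ln(e^3L/t)$ increases on $(0,\kappa/20]$, so

$$\ln\Gamma^2\le\frac{\ln N}{20}\cdot\frac{\ln(80e^3y\ln y)}{\ln y}\le\frac{\ln N}2.\qquad■$$

Let $\Sigma=[V]\times\{\pm1\}$. A *table* $v\in\{\pm1\}^V$ defines the distribution $p_v$, which is uniform on the letters $(a,v(a))$. For a function $h$ on $\{\pm1\}^L$ and a block $x=((a_i,y_i))_{i\le L}$, write

$$h_v(x)=h\big(y_1v(a_1),\ldots,y_Lv(a_L)\big),\qquad\bar h=E_v\,h_v,$$

where $v$ is uniform. Thus $r_v$ is the density of $p_v^{\otimes L}$. Put $F=r-g$. It has no Fourier coefficients of degree at most $k$.

Draw independent uniform tables $v_1,\ldots,v_J$. Let $\mathcal E$ be the event that

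$$\Big|\frac1J\sum_{j\le s}\big(g_{v_j}(x)-\bar g(x)\big)\Big|\le\frac\beta2\quad\text{for all }s\le J\text{ and all }x\in\Sigma^L.\tag{7}$$

**Lemma 13 (The corrections cancel)** *For large $N$, $\Pr[\mathcal E]\ge1-\exp(-N^{1/4})$.*

**Proof:** Fix $s$ and $x$. Hoeffding's inequality bounds the failure probability by $2\exp(-J\beta^2/(8\Gamma^2))$. This is at most $\exp(-N^{1/3})$, since $\Gamma^2\le N^{1/2}$ and $L\le4N^{1/13}$. There are $JD^L\le\exp(N^{1/12})$ choices of $s$ and $x$. ■

On $\mathcal E$, the function

$$B=1-\frac{1-\beta}{\beta J}\sum_{j\le J}(g_{v_j}-\bar g)$$

is positive and has mean one, so it is a density. The source draws its tables conditioned on $\mathcal E$, and generates each block as follows.

- With probability $1-\beta$ the block is *pure*. It is drawn from $p_{v_j}^{\otimes L}$ for a uniform $j$.
- With probability $\beta$ it is a *burst*. It is drawn from $B$ and produced letter by letter by the $D$ point masses.

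This uses $J+D\le N$ distributions. A block has at most $1+\beta(L-1)<2$ runs on average. The block density is $H_J$, where

$$H_s=H_0+\frac{1-\beta}J\sum_{j\le s}(F_{v_j}-\bar F),\qquad H_0=\beta+(1-\beta)\bar r.\tag{8}$$

Under $H_0$, a block is either uniform or drawn from a *fresh* table. No distribution recurs, so other blocks are of no help in decoding it.

### 7.2 Statistical queries

Let $d$ be the largest even integer at most $D^{1/4}$. Let $\tau=D^{-(k+1)/8}$, so that $\tau\le D^{-\kappa/160}$.

**Lemma 14 (Queries reveal nothing)** *For a fixed $f:\Sigma^L\to[-1,1]$ and independent uniform tables,*
$$\Pr\big[|\langle f,H_J-H_0\rangle|>\tau\big]\le2^{-d}.$$

**Proof:** Write $\|\cdot\|_d$ for the $L_d$ norm over the tables. Let $v,v'$ be independent, and put $u=\frac1V\sum_av(a)v'(a)$. Averaging first over the signs $y_i$ and then over the indices $a_i$ gives

$$\langle F_v,F_{v'}\rangle=\sum_{s=k+1}^LW_su^s,\qquad W_s=\sum_{|I|=s}\hat F(I)^2 .$$

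For $s>k$ we have $W_s\le2L^s+2\Gamma^2\le(e^3L)^s$. Khintchine's inequality gives $\|u^s\|_d\le(Ld/V)^{s/2}$. Since $e^3L\sqrt{Ld/V}=O(D^{-27/104})=o(D^{-1/4})$, we get

$$\|\langle F_v,F_{v'}\rangle\|_d\le\sum_{s>k}\big(e^3L\sqrt{Ld/V}\big)^s\le\tau^2/50 .$$

By Cauchy–Schwarz,

$$E\langle f,F_v\rangle^d=\langle f^{\otimes d},EF_v^{\otimes d}\rangle\le\big(E\langle F_v,F_{v'}\rangle^d\big)^{1/2}.$$

So $\|\langle f,F_v\rangle\|_d\le\tau/7$. By (8) and the triangle inequality, $\|\langle f,H_J-H_0\rangle\|_d\le2\tau/7$. Markov's inequality completes the proof. ■

**Proof of Theorem 2:** Fix the learner's coins, and answer each query by its mean under $H_0$. The resulting queries and output do not depend on the tables. By Lemmas 13 and 14, with probability $1-o(1)$ the event $\mathcal E$ holds and all these answers are valid. In the remaining case answer truthfully. Errors are bounded by 2, so this changes the expected error by $o(1)$.

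Now take a pure block with table $v$, and let $q$ be an estimate computed from that block alone. If $a$ does not occur in the block, then $v(a)$ is uniform and independent of $q$. The two letters $(a,\pm1)$ then contribute expected error

$$\frac12\sum_{y=\pm1}\Big(\big|q(a,y)-\tfrac1V\big|+q(a,y)\Big)\ge\frac1V .$$

The expected error is therefore at least $(1-\beta)(1-L/V)-o(1)=1-o(1)$. ■

### 7.3 The reduction

Let $\nu$ have density $1+F/(2\Gamma)$. This density is at least $1/2$, and $\nu$ is $k$-wise uniform. A planted constraint, read as a block, has density $\nu_v=1+F_v/(2\Gamma)$. Its average over $v$ is $\bar\nu=1+\bar F/(2\Gamma)$.

The reduction inserts the tables one at a time. The same small supply of bursts absorbs the given constraints at every step.

**Lemma 15 (Inserting one table)** *Let $\lambda=2\Gamma(1-\beta)/J$. On $\mathcal E$, for each $s\in[J]$ there is a density $Q_s$ such that*

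$$H_s=(1-\lambda)Q_s+\lambda\nu_{v_s},\qquad H_{s-1}=(1-\lambda)Q_s+\lambda\bar\nu .$$

*It can be sampled in expected time $\mathrm{poly}(N)$ from $v_1,\ldots,v_{s-1}$.*

**Proof:** Define $Q_s$ by the second identity. The first then follows from (8). Expanding,

$$(1-\lambda)Q_s=\frac{1-\beta}J\Big[\sum_{j<s}r_{v_j}+(J-s)\bar r\Big]+\Big[\beta-\lambda+\frac{1-\beta}J\Big(\bar g-\sum_{j<s}(g_{v_j}-\bar g)\Big)\Big].$$

The first term is a mixture of distributions that we can sample, and it has known mass. Since $\lambda\le\beta/4$ and $|\bar g|\le\Gamma$, condition (7) places the second term in $[\beta/8,2\beta]$. We sample it by rejection from the uniform distribution.

This requires evaluating $\bar g(x)$. As $g$ is symmetric, it suffices to compute the law of $\sum_iy_iv(a_i)$. That law is a convolution over the distinct indices in $x$. ■

**Proof of Theorem 3:** We first turn the learner into a test. Draw $m=M/(L-1)$ blocks, remove the last symbol of each, and run the learner on the rest. Choose a random position. Let $q$ be the estimate there, and $(a,y)$ the symbol removed from its block. Accept if $q(a,y)>q(a,-y)$.

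Under $H_0$, the sign $y$ is uniform and independent of everything else, unless $a$ occurs earlier in its block. So the test accepts with probability at most $1/2+L/V$.

Under $H_J$, on $\mathcal E$, there are at most $2m/L$ bursts with probability $1-o(1)$. In that case $K\le3m$ and $M/K\ge R$, so the learner's guarantee applies. In a pure block with table $v$, the removed symbol is an independent draw from $p_v$. Each $a$ with $q(a,v(a))\le q(a,-v(a))$ contributes at least $1/V$ to $\|q-p_v\|_1$. Thus the conditional probability of rejection is at most $\|q-p_v\|_1$. The test accepts with probability at least $8/10-o(1)$.

Next define a procedure that takes $m$ constraints. It chooses $s\in[J]$ and $v_1,\ldots,v_{s-1}$ uniformly. Each block is the next constraint with probability $\lambda$, and a sample from $Q_s$ otherwise. The procedure then runs the test. (Outside $\mathcal E$, it clips the second term in Lemma 15 to its stated range.)

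By Lemma 15, constraints from $\nu_v$ with a common uniform $v$ produce $H_s$, while constraints from $\bar\nu$ produce $H_{s-1}$. Telescoping over $s$ and using Lemma 13, the two acceptance probabilities differ by at least $1/(5J)$.

Finally, replacing each $y_i$ in a constraint by $y_iu(a_i)$, for a table $u$, maps $\nu_v$ to $\nu_{uv}$ and preserves the null law. Run the procedure in two ways: with one random $u$ for all $m$ constraints, and with an independent $u$ for each.

In the planted case these give the two inputs just considered. In the null case they give identical distributions. So $O(J^2)$ repetitions on fresh constraints distinguish the cases. ■

## 8 Switching Without Bursts

We prove Theorem 4 in three steps. We remove the switches by extrapolation, learn to predict within a run, and then combine restarted copies of the predictor.

Let $n=\lfloor R/8\rfloor$, and let $w_j$ be the fraction of positions with label $j$. Define
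$$P=\sum_jw_j\,p_j^{\otimes2n}.$$

**Lemma 16 (Removing the switches)** *Let the switching be $R$-regular. Fix $f:\Sigma^{2n}\to[-1,1]$ and $\tau\in(0,1)$. If $M\ge(n/\tau)^C\ln(2/\delta)$, then $E_Pf$ can be estimated from $S$ to within $\tau$, with probability at least $1-\delta$.*

**Proof:** Define

$$\hat f_s=\frac1M\sum_if(\sigma_i,\sigma_{i+s},\ldots,\sigma_{i+(2n-1)s}),$$

summing over the windows that fit in $S$. The estimate is $\sum_{s=1}^d(-1)^{s+1}\binom ds\hat f_s$.

In case (a), take $d=2$. A window contains at most one switch. A run of length $l$ contains $l-(2n-1)s$ windows. For each switch and each $1\le t<2n$, exactly $s$ windows have precisely $t$ of their symbols before that switch. Hence $E\hat f_s$ is affine in $s\in\{1,2\}$, with intercept $E_Pf$, and the estimate is unbiased.

In case (b), take $d=\lceil\log_2(2/\tau)\rceil$. Let $T$ be the transition matrix and $m=2n-1$. Let $\mu_s(j)$ be the mean of $f$ on a window of stride $s$ that starts in state $j$, and let $\mu_0(j)$ be its mean under $p_j^{\otimes 2n}$. Then $\mu_s(j)$ is a fixed linear functional of $(T^{\otimes m})^s$. This functional is bounded by one on tensor products of stochastic matrices.

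We can write $T^{\otimes m}=(1-\theta)I+\theta T'$, where $\theta\le m/R\le1/4$ and $T'$ is a convex combination of such products. Since $(I-T^{\otimes m})^d=\theta^d(I-T')^d$,

$$\Big|\sum_{s=0}^d(-1)^s\binom ds\mu_s(j)\Big|\le(2\theta)^d\le\frac\tau2 .$$

It remains to control fluctuations. Split the starting positions into residue classes modulo $h=2nd$. The windows in one class are disjoint. In case (a) they are independent. In case (b), subtracting $\mu_s(\eta(i))$ from each term gives martingale differences.

By Azuma's inequality, all the $\hat f_s$ lie within $O(\sqrt{h\ln(h/\delta)/M}+h/M)$ of $E\hat f_s$ in case (a), and of $\sum_jw_j\mu_s(j)$ in case (b). The coefficients have total magnitude at most $2^d\le4/\tau$, so the lemma follows. ■

Write a sample of $P$ as two halves $(X,Y)$. Call $j$ *heavy* if $w_j\ge\alpha=1/(NR)$. Figure 2 uses the parameters

$$\lambda=\frac1{3Dn},\qquad\xi=\frac\lambda{DNn},\qquad B=\frac{2DN}{\alpha\xi},\qquad\gamma=\frac{\alpha\xi^2}8 .$$

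Matrix estimates are symmetric, and their accuracy is measured in operator norm.

> **Learning.** Let $\phi_0=e_1\in\mathbb R^N$. For $t=1,\ldots,n$:
>
> 1. For each $a\in\Sigma$, estimate $E_P[\phi_{t-1}(X)\phi_{t-1}(X)^\top\mathbf 1\{X_t=a\}]$ to within $\lambda$. Add $2\lambda I$ to obtain $C_a$.
> 2. Let $\psi(x)=e_{x_t}\otimes C_{x_t}^{-1/2}\phi_{t-1}(x)$ and $\bar\psi=\psi\,\mathbf 1\{\|\psi\|\le B\}$.
> 3. Estimate $E_P[\bar\psi(X)\bar\psi(Y)^\top]$ to within $\gamma$. Let $U$ have its top $N$ orthonormal eigenvectors as columns, with $N\times N$ blocks $U_a$.
> 4. Set $\phi_t=U^\top\bar\psi$, $\ A_{t,a}=C_a^{1/2}U_a$, and $A_t=\sum_aA_{t,a}$.
>
> **Predicting.** Start with $W=I/N$. For $t=n,\ldots,1$:
>
> 1. Let $G_a=(A_{t,a}WA_{t,a}^\top+\xi I)\,\#\,(A_tWA_t^\top+\xi I)$.
> 2. Predict the next symbol by $q(a)\propto\operatorname{tr}G_a$.
> 3. On seeing $a$, set $W=G_a/\operatorname{tr}G_a$.

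Figure 2: Learning to predict within a run.

**Lemma 17 (Prediction within a run)** *Suppose the estimates in Figure 2 have the stated accuracy. For every heavy $j$, every $s\le n$ and every string $x_1\ldots x_s$, the successive predictions satisfy*

$$\prod_{i\le s}\frac{p_j(x_i)}{q_i(x_i)}\le\frac{16e^3N}\alpha .$$

**Proof:** The feature $\phi_t$ depends only on the first $t$ symbols. By induction, $E_P\,\psi\psi^\top\preceq I$ and $E_P\,\phi_t\phi_t^\top\preceq I$. Also $C_a\succeq\lambda I$ and $\sum_aC_a\preceq(1+1/n)I$. The block row $(C_a^{1/2})_a$, and hence $A_t$, has norm at most $\sqrt{1+1/n}$.

*The feature means.* Let $E_j$ denote expectation under $p_j^{\otimes n}$, and put $m_t=E_j\phi_t$. Then $\|m_t\|^2\le1/\alpha$. Truncation changes $E_j\psi$ by at most
$$E_j\|\psi\|^2/B\le DN/(\alpha B)=\xi/2.$$

The matrix estimated in step 3 is $\sum_lw_l(E_l\bar\psi)(E_l\bar\psi)^\top$, which has rank at most $N$. Its compression to the orthogonal complement of the range of $U$ therefore has norm at most $2\gamma$. So projecting onto that range changes $E_j\bar\psi$ by at most $\sqrt{2\gamma/\alpha}=\xi/2$.

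Thus $\|Um_t-E_j\psi\|\le\xi$. The $a$-th block of $E_j\psi$ is $p_j(a)C_a^{-1/2}m_{t-1}$, and hence

$$\|A_{t,a}m_t-p_j(a)m_{t-1}\|\le\sqrt2\,\xi,\qquad\|A_tm_t-m_{t-1}\|\le\sqrt2\,\xi.\tag{9}$$

Iterating the second bound gives $1=\|m_0\|\le\sqrt e\,(\|m_t\|+\sqrt2n\xi)$. So $\|m_t\|\ge1/2$.

*The normalization.* Apply (5) with $Z=C_a$ and sum over $a$. Since $\sum_aU_a^\top U_a=I$ and $\operatorname{tr}W=1$,

$$2\sum_a\operatorname{tr}G_a\le\Big(1+\frac{DN\xi}\lambda\Big)+\Big(1+\frac1n\Big)\Big(1+\frac1n+N\xi\Big)\le2+\frac6n .$$

Hence $\operatorname{tr}G_a\le(1+3/n)\,q(a)$.

*The potential.* Suppose that $W\succeq c\,m_tm_t^\top$. This holds at the start with $c=\alpha/N$. Taking traces shows that always $c\le4$.

For any vectors $z,e$ we have $(z+e)(z+e)^\top\succeq(1-\frac1n)zz^\top-n\,ee^\top$. Together with (9) and $8n\xi^2\le\xi$, this gives

$$A_{t,a}WA_{t,a}^\top+\xi I\succeq c\big(1-\tfrac1n\big)p_j(a)^2\,m_{t-1}m_{t-1}^\top,$$

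$$A_tWA_t^\top+\xi I\succeq c\big(1-\tfrac1n\big)m_{t-1}m_{t-1}^\top .$$

By (4), $G_a\succeq c(1-\frac1n)p_j(a)\,m_{t-1}m_{t-1}^\top$. After seeing $a$ we may therefore replace $c$ by

$$c\cdot\frac{1-1/n}{1+3/n}\cdot\frac{p_j(a)}{q(a)} .$$

The lemma follows from $c\le4$, $(1-1/n)^n\ge1/4$ and $(1+3/n)^n\le e^3$. ■

**Proof of Theorem 4:** Figure 2 needs $\mathrm{poly}(NDR)$ expectations of polynomially bounded functions, each to inverse polynomial accuracy. We obtain them from Lemma 16, rounding each answer to a grid of polynomial size.

The procedure is deterministic given these answers. So only $\exp(\mathrm{poly}(NDR))$ queries and predictors can arise. By a union bound, all answers are accurate with probability $1-\delta/3$.

Run $n$ copies of the predictor on $S$, with copy $c$ restarting at the positions congruent to $c$ modulo $n$. Combine their predictions $q_{i,c}$ by the fixed-share rule of Herbster and Warmuth [11]. Starting from uniform weights $\pi_c$, this rule predicts $q_i=\sum_c\pi_cq_{i,c}$ and updates

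$$\pi_c\leftarrow\Big(1-\frac1n\Big)\frac{\pi_c\,q_{i,c}(\sigma_i)}{q_i(\sigma_i)}+\frac1{n^2}.$$

All weights stay in $[n^{-2},1]$. On any interval of length at most $n$, the log-loss therefore exceeds that of any one copy by at most $\ln(4n^2)$.

There are $O(M/R)$ runs, with probability $1-\delta/3$ in case (b). Cut the runs with heavy labels into $O(M/R)$ intervals of length at most $n$. On each interval, apply Lemma 17 to the copy that restarts at its beginning. For the set $H$ of positions with heavy labels, this gives

$$\sum_{i\in H}\ln\frac{p_{\eta(i)}(\sigma_i)}{q_i(\sigma_i)}=O\Big(\frac{M\ln(NR)}R\Big).$$

Condition on $\eta$ and apply Lemma 8, with failure probability $\delta/3$, to all the combined predictors that can arise. By the assumption on $M$,
$$\frac1M\sum_{i\in H}\|p_{\eta(i)}-q_i\|_1^2=O\Big(\frac{\ln(NR)}R\Big).$$
At most $N\alpha M=M/R$ positions lie outside $H$. Cauchy–Schwarz and Lemma 7 complete the proof. ■

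## 9 Open Problems

Our bounds determine the exponent only up to a constant factor, and only for fixed accuracy. The leading constant and the dependence on $\epsilon$ remain open. So does the range in which $D$ is much larger than $N$, where point masses are no longer available for building bursts.

Theorem 3 starts from constraints of growing arity. A reduction from a fixed-arity problem, or from learning parity with noise, would rest the bound for unrestricted algorithms on a more standard assumption.

Finally, Theorem 4 requires every state of the HMM to be slow, while our bursts are not known to come from a small HMM. The complexity of learning an HMM that is slow only on average is open.
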